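# Localized Policy Learning for Nonlinear Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies policy learning from observational data when welfare depends on the policy through $p$ intermediate parameters, such as quantiles of the outcome distribution. Ai, Wu and Zhang (2026) proved an oracle inequality for this problem with estimation error $\sqrt{V/N}$, where $V$ is the VC dimension of a sieve class and $N$ is the sample size. We prove a sharper inequality for a new procedure. It partitions each sieve class by estimated welfare and intermediate parameters, maximizes estimated welfare in each cell, and validates the maximizers with a chaining penalty. The procedure retains the earlier bound and adapts to a margin condition, with unknown exponent $\alpha$, imposed only at the optimal policy. If that policy belongs to the sieve class, the estimation error becomes
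$$\Big(\frac VN\Big)^{\frac{1+\alpha}{2+\alpha}}+\frac1{\sqrt N}\sum_{j=1}^{\min(p,V)}j^{-\frac{1+\alpha}2}.$$
Neither concavity nor a well-separated optimum is required. We show that this rate is minimax optimal over welfare criteria, up to constants, jointly in $N$, $V$ and $p$. Cross-validated empirical welfare maximization does not attain it: its regret can remain of order $\sqrt{V/N}$ with $p=1$ and a margin bounded away from zero.

**Keywords:** Policy Learning; Oracle Inequality; Nonlinear Welfare; Margin Condition; Minimax Regret

## 1 Introduction

A policy $\pi:\mathcal X\to\{0,1\}$ assigns a binary treatment on the basis of covariates $X$. Given potential outcomes $Y(0),Y(1)\in\mathcal Y\subset\mathbb R$, it produces the outcome $Y(\pi):=Y(\pi(X))$. Policies are usually ranked by the mean of $Y(\pi)$, but inequality indices and risk measures involve other features of its distribution. Ai, Wu and Zhang (2026), henceforth AWZ, cover such objectives with the criterion
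$$W(\pi)=\mathbb E\big[U(Y(\pi),X,\beta^*(\pi))\big],\tag{1.1}$$
where $U$ is known and $\beta^*(\pi)\in\mathbb R^p$ collects means, quantiles or similar parameters of $Y(\pi)$.

Let $\pi^*$ maximize $W$ over a policy space $\Pi_\infty$. Let $\Pi_1,\Pi_2,\dots$ be sieve classes with VC dimensions at most $V_\ell\ge1$ and welfare maximizers $\pi_\ell^*$. AWZ maximize a debiased welfare estimate over each class and choose a class by cross-validation. Their main result (Theorems 2.1 and 5.1, with Corollary 2.2) gives
$$\mathbb E[W(\pi^*)-W(\hat\pi)]\le\inf_\ell\Big\{W(\pi^*)-W(\pi^*_\ell)+C\sqrt{\frac{V_\ell}N}+\frac{\log\ell}{\sqrt N}\Big\}+\frac C{\sqrt N}.\tag{1.2}$$

For linear welfare, a margin condition improves $\sqrt{V/N}$ to $(V/N)^{(1+\alpha)/(2+\alpha)}$. The reason is that a policy with nearly optimal welfare must nearly agree with $\pi^*$. This implication fails for (1.1).

Take the criterion $-\mathbb E[Y(\pi)^2]/(\mathbb E[Y(\pi)])^2$ from AWZ's application. Let $Y(0)$ and $Y(1)/2$ be Bernoulli$(1/2)$ and independent of $X$. Treating a share $z$ of the population gives welfare $-2(1+3z)/(1+z)^2$. Both $z=0$ and $z=1$ are maximizers, and the slope is nonzero at both. After a small perturbation the optimum is unique and has a wide margin, yet the opposite policy is almost as good.

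A weaker implication survives. Under a margin condition, a policy that nearly matches $\pi^*$ in welfare *and in its intermediate parameters* must nearly agree with $\pi^*$. We therefore sort policies into cells by these $p+1$ quantities before maximizing. The VC dimension then matters within a small cell, and comparisons between cells have a separate cost.

Write
$$\Phi_\alpha(q)=\sum_{j=1}^qj^{-(1+\alpha)/2},\qquad r_N(V,p)=\Big(\frac VN\Big)^{\frac{1+\alpha}{2+\alpha}}+\frac{\Phi_\alpha(p\wedge V)}{\sqrt N}.$$
Suppose the margin exponent is $\alpha$ and the product of the nuisance errors is $O(N^{-1/2})$. Our rule then satisfies
$$\mathbb E[W(\pi^*)-W(\hat\pi)]\le\inf_\ell\Big\{W(\pi^*)-W(\pi^*_\ell)+C\Big[\sqrt{\frac{a_\ell^{\alpha/(1+\alpha)}V_\ell}N}+r_N(V_\ell,p)+\sqrt{\frac{\log(e\ell)}N}\Big]\Big\}.\tag{1.3}$$
Here $a_\ell\le2$ is the distance between $\pi^*_\ell$ and $\pi^*$ in welfare and intermediate parameters, and $C$ does not depend on $p$. The approximation error keeps the constant one. Without a margin condition, the same rule satisfies (1.2) with $C\sqrt{\log\ell}$ in place of $\log\ell$. We also prove that $r_N(V,p)$ is the minimax rate and that the AWZ procedure can miss it by a polynomial factor.

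*Related Literature.* For linear welfare, Kitagawa and Tetenov (2018) obtain minimax rates with and without a margin condition, building on Manski (2004), Tsybakov (2004) and Massart and Nédélec (2006). Athey and Wager (2021) treat estimated propensity scores. Mbakop and Tabord-Meehan (2021) introduce sieve selection.

Nonlinear criteria are studied by Wang et al. (2018), Kitagawa and Tetenov (2021), Fan, Qi and Xu (2025), Terschuur (2025) and Burgh and Melo (2026). The margin-based rates that we know for such criteria use additional structure. Mandal (2026) considers worst-case welfare over covariate distributions, which is concave in the policy. Fang, Chen and Liu (2026) apply a risk measure conditionally on $X$, so welfare remains additive across individuals. Yan et al. (2018) study quasi-concave classification metrics. To our knowledge, the minimax rate for (1.1) under a margin condition has not been determined before.

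Our construction borrows several ideas. Optimizing within data-dependent cells and then choosing among the optimizers follows the aggregation of leaders of Rakhlin, Sridharan and Tsybakov (2017). Their cells are defined by distance between functions, whereas ours are defined by estimated parameters. Chaining bounds that vary with the hypothesis appear in Audibert and Bousquet (2007). Local Rademacher averages are developed in Koltchinskii (2006). Our welfare estimator uses the doubly robust scores of Robins, Rotnitzky and Zhao (1994) with sample splitting, as in Chernozhukov et al. (2018).

Section 2 describes the procedure and its oracle inequality for a generic estimator. Section 3 states the model, and Section 4 constructs an estimator. Section 5 verifies the generic conditions and derives (1.3). Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the Appendix.

## 2 A Localized Learning Procedure

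We observe $N\ge3$ independent copies of $O=(Y,X,T)$, where $T$ is the treatment and $Y=Y(T)$. Take disjoint folds $I_0,I_1,I_2$ of size $n=\lfloor N/3\rfloor$. They serve for nuisance estimation, training and validation, respectively.

Let $\theta(\pi)=(W(\pi),\beta^*(\pi))$, and let $\|\cdot\|$ be the maximum norm. We choose units so that $\|\theta(\pi)\|\le1$. Conditions on all policies refer to $\Pi_\infty\cup\bigcup_\ell\Pi_\ell$. For independent random signs $\varepsilon_i$ and a set $A$ of policies, put
$$d_\Delta(\pi,\pi')=P(\pi(X)\ne\pi'(X)),\qquad\mathcal R(A)=\mathbb E\sup_{\pi\in A}\frac1n\sum_{i=1}^n\varepsilon_i\pi(X_i).$$

For $I\in\{I_1,I_2\}$, let $\hat\theta_I(\pi)=(\hat W_I(\pi),\hat\beta_I(\pi))$ be computed from $I_0$ and $I$. We require that it depend on $\pi$ only through $(\pi(X_i))_{i\in I}$.

**Assumption 2.1.** There are a constant $K\ge1$, a variable $B\ge0$ determined by $I_0$, and variables $Z_I(\pi)\ge0$ determined by $I_0$ and $I$, such that $\|\hat\theta_I(\pi)-\theta(\pi)\|\le Z_I(\pi)+B$ for all $\pi$. For every fixed $A,\pi,\pi'$ and every $u\ge1$, each of the following holds with probability at least $1-e^{-u}$, conditionally on $I_0$:

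(i) $\sup_{\pi\in A}Z_I(\pi)\le K\{\mathcal R(A)+\sqrt{u/n}\}$;

(ii) $Z_I(\pi)-Z_I(\pi')\le K\{\sqrt{d_\Delta(\pi,\pi')u/n}+u/n\}$.

Part (i) corresponds to AWZ's high-level assumptions. Part (ii) says that similar policies have similar error bounds. Section 5 verifies both.

**Step 1: cells.** Each $\Pi_\ell$ is a cell of depth $0$. Its *leader* $\hat\pi_\ell$ maximizes $\hat W_{I_1}$ over $\Pi_\ell$. A cell of depth $j$ is split whenever $2^{-j-1}\ge n^{-1/2}$, as follows.

- Among its unassigned policies, choose a maximizer $\pi'$ of $\hat W_{I_1}$.
- Form a child with leader $\pi'$ from all its unassigned policies $\pi$ with $\|\hat\theta_{I_1}(\pi)-\hat\theta_{I_1}(\pi')\|\le2^{-j-1}$.
- Repeat until the cell is exhausted.

This terminates because $\hat\theta_{I_1}$ takes finitely many values. The leader $\pi_A$ of any cell $A$ maximizes $\hat W_{I_1}$ over $A$.

**Step 2: penalties.** At depth $0$, set
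$$\lambda(\Pi_\ell)=1+2\log\ell,\qquad\operatorname{pen}(\Pi_\ell)=K\sqrt{\lambda(\Pi_\ell)/n}.$$
If $A$ is one of the $m$ children of $A'$, set
$$\lambda(A)=\lambda(A')+1+\log m,\qquad\operatorname{pen}(A)=\operatorname{pen}(A')+K\Big\{\sqrt{\frac{\hat d_A\lambda(A)}n}+\frac{3\lambda(A)}n\Big\},$$
where $\hat d_A$ is the fraction of $I_2$ on which $\pi_A$ and $\pi_{A'}$ disagree.

**Step 3: validation.** Let $\hat\pi$ be the leader of a cell maximizing $\hat W_{I_2}(\pi_A)-\operatorname{pen}(A)$ over all classes and depths. A maximizer exists because the penalty diverges with $\ell$.

To state the bound, fix $\ell$ and define the nonrandom sets
$$S_j=\{\pi\in\Pi_\ell:\|\theta(\pi)-\theta(\pi^*_\ell)\|\le3\cdot2^{-j}\},\qquad j\ge0.$$
Thus $S_0=\Pi_\ell$. Let $\omega_j$ be the $d_\Delta$-diameter of $S_j$. Let $e^{D_j}$ be the largest number of points of $\theta(S_j)$ that are pairwise more than $2^{-j}/4$ apart, and put
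$$\Lambda_j=1+2\log\ell+\sum_{i\le j}(1+D_i).$$
Call an integer $k\ge0$ *admissible* if $2^{-k}\ge n^{-1/2}$ and $32K\mathcal R(S_j)\le2^{-j}$ for all $j<k$. The value $k=0$ is always admissible.

**Theorem 2.1.** Under Assumption 2.1, there is a constant $C$ depending only on $K$ such that the following hold for every $\ell$.

(a) We have
$$\mathbb E[W(\pi^*)-W(\hat\pi)]\le W(\pi^*)-\mathbb E[W(\hat\pi_\ell)]+C\Big\{\sqrt{\frac{\log(e\ell)}n}+\mathbb EB\Big\}.$$

(b) For every admissible $k$,
$$\mathbb E[W(\pi^*)-W(\hat\pi)]\le W(\pi^*)-W(\pi^*_\ell)+C\Big\{\underbrace{\mathcal R(S_k)}_{\text{within a cell}}+\underbrace{\sum_{j<k}\Big(\sqrt{\frac{\omega_j\Lambda_j}n}+\frac{\Lambda_j}n\Big)}_{\text{between cells}}+\sqrt{\frac{\log(e\ell)}n}+\mathbb EB\Big\}.$$

**Remark 2.1.** When $\mathbb EB=O(n^{-1/2})$, part (a) is AWZ's Theorem 2.1 for the training fold $I_1$, with $\log\ell$ reduced to order $\sqrt{\log\ell}$. Since $\mathcal R(\Pi_\ell)\le C\sqrt{V_\ell/n}$, part (b) with $k=0$ gives (1.2). Larger $k$ gives the improvement. The procedure is not told $k$, $\omega_j$ or $D_j$.

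**Remark 2.2.** The constant $K$ need not be known. Replace $K$ by $1$ and $\lambda$ by $\lambda^2$ in the two formulas for $\operatorname{pen}$. Each new increment is at least the old one once $\lambda\ge K^2$, and $\lambda$ exceeds the depth. Hence the new penalty is at least the old one minus $C/\sqrt n$. The proof then gives Theorem 2.1 with $\Lambda_j$ and $\log(e\ell)$ squared.

## 3 Model

As in AWZ, $\beta_j^*(\pi)$ minimizes $b\mapsto\mathbb E[\mathcal L_j(Y(\pi)-b)]$ for a known convex loss $\mathcal L_j$ with nondecreasing subgradient $\mathcal L_j'$. Define
$$\Psi(\beta;\pi)=\mathbb E[U(Y(\pi),X,\beta)],\qquad m(\beta;\pi)=\big(\mathbb E[\mathcal L_j'(Y(\pi)-\beta_j)]\big)_{j\le p}.$$

**Assumption 3.1 (Unconfoundedness and overlap).** The pair $(Y(0),Y(1))$ is independent of $T$ given $X$. The propensity score $e^*(X)=P(T=1\mid X)$ lies in $[\kappa,1-\kappa]$ for some $\kappa>0$.

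**Assumption 3.2 (Regularity).** A known set $\mathcal B\subset[-1,1]^p$ contains every $\beta^*(\pi)$, and the following hold for some $L\ge1$.

(i) The functions of $(y,x)$ in
$$\mathcal F=\{U(y,x,\beta),\ \mathcal L_j'(y-\beta_j):\beta\in\mathcal B,\ j\le p\}$$
are bounded by $1$ in absolute value. For any $k$ points $(y_i,x_i)$,
$$\mathbb E\sup_{\beta\in\mathcal B}\Big|\sum_{i\le k}\varepsilon_iU(y_i,x_i,\beta)\Big|\le L\sqrt k.$$

(ii) For every $\pi$ and $\beta\in\mathcal B$,
$$|\Psi(\beta;\pi)-W(\pi)|\le L\|\beta-\beta^*(\pi)\|,\qquad L^{-1}\|\beta-\beta^*(\pi)\|\le\|m(\beta;\pi)\|\le L\|\beta-\beta^*(\pi)\|.$$

For fixed $p$, AWZ's Assumptions 5.2, 5.3 and 5.5(i) yield these bounds after truncation and rescaling. One may take any bounded $\mathcal B$ that contains the points $\beta^*(\pi)$ and lies in the neighborhoods where those assumptions apply. Their entropy bound gives (i), and their Lipschitz condition gives the upper bounds in (ii). Their curvature condition and the monotonicity of $\mathcal L_j'$ give the lower bound.

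We add the requirement that such a set be known. We do not use their nonsingularity condition 5.5(ii).

## 4 Estimation of Welfare

From $I_0$, estimate $e^*$ by a function $\hat e$ with values in $[\kappa,1-\kappa]$. Estimate the law of $Y$ given $(X,T)=(x,t)$ by a probability distribution $\hat Q_t(\cdot\mid x)$ on $\mathcal Y$. Any learners may be used. Put $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$, and define $e^*_t$ likewise. For $f\in\mathcal F$, let
$$\mu_{ft}(x)=\mathbb E[f(Y(t),X)\mid X=x],\qquad\hat\mu_{ft}(x)=\int f(y,x)\,\hat Q_t(dy\mid x),$$
$$\Gamma_{ft}(O)=\hat\mu_{ft}(X)+\frac{1\{T=t\}}{\hat e_t(X)}\{f(Y,X)-\hat\mu_{ft}(X)\}.$$

We estimate $\mathbb E[f(Y(\pi),X)]$ by $n^{-1}\sum_{i\in I}\Gamma_{f,\pi(X_i)}(O_i)$. This defines $\hat\Psi_I(\beta;\pi)$ and $\hat m_I(\beta;\pi)$. Let $\hat\beta_I(\pi)$ minimize $\|\hat m_I(\beta;\pi)\|$ over $\mathcal B$ to within $1/n$, and set
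$$\hat W_I(\pi)=\hat\Psi_I(\hat\beta_I(\pi);\pi).$$
The nuisance errors are $\delta_e=\|\hat e-e^*\|_{P,2}$ and $\delta_\mu=\sup_{f,t}\|\hat\mu_{ft}-\mu_{ft}\|_{P,2}$.

## 5 Properties of the Welfare Estimator and the Learned Policy

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, the estimator of Section 4 satisfies Assumption 2.1 with
$$B=3L^2(2\delta_e\delta_\mu/\kappa+1/n)$$
and a constant $K$ depending only on $\kappa$ and $L$.

If the propensity score is known, then $\delta_e=0$ and $\hat Q_t$ may be arbitrary. The next result covers the smoothness conditions of AWZ.

**Proposition 5.1.** Let Assumptions 3.1 and 3.2 hold with $\mathcal X=[0,1]^d$. Suppose that $e^*$ and all $\mu_{ft}$ lie in a known ball $\mathcal H$ of $C^s([0,1]^d)$ centered at zero, with $s>d/2$. Then there are nuisance estimators with $\mathbb E[\delta_e\delta_\mu]\le C/\sqrt n$, where $C$ depends only on $\kappa$, $L$ and $\mathcal H$.

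No margin condition has been used so far. We now introduce one.

**Assumption 5.1 (Margin at the optimum).** There are $\alpha>0$, $M\ge1$ and $\eta\in\mathbb R^p$ with $\sum_j|\eta_j|\le M$ such that the following holds. Define
$$f^*(y,x)=U(y,x,\beta^*(\pi^*))+\sum_j\eta_j\mathcal L_j'(y-\beta_j^*(\pi^*)),$$
$$\tau(x)=\mathbb E[f^*(Y(1),X)-f^*(Y(0),X)\mid X=x].$$
Then $\pi^*(X)=1\{\tau(X)>0\}$ almost surely, and $P(|\tau(X)|\le\rho)\le M\rho^\alpha$ for all $\rho>0$.

In a differentiable model the natural choice is $\eta_j=-\partial_j\Psi/\partial_jm_j$, evaluated at the optimum. Then $\tau(x)$ is the marginal welfare gain from treating individuals at $x$, and $\pi^*=1\{\tau>0\}$ is the first-order condition for an unrestricted optimum. For linear welfare, $\eta=0$ gives the first-best and margin conditions of Kitagawa and Tetenov (2018). The assumption imposes no margin or welfare gap at other local maxima.

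**Theorem 5.2.** Let Assumptions 3.1, 3.2 and 5.1 hold, and put $a_\ell=\|\theta(\pi_\ell^*)-\theta(\pi^*)\|$. For every $N\ge3$ and every $\ell$,
$$\mathbb E[W(\pi^*)-W(\hat\pi)]\le W(\pi^*)-W(\pi^*_\ell)+C\Big\{\sqrt{\frac{a_\ell^{\alpha/(1+\alpha)}V_\ell}N}+r_N(V_\ell,p)+\sqrt{\frac{\log(e\ell)}N}+\mathbb E[\delta_e\delta_\mu]\Big\}.$$
The constant $C$ depends only on $\kappa,L,M,\alpha$. The procedure does not use $\alpha$, $M$ or $\eta$.

**Example 5.1 (Many quantiles).** The order of $\Phi_\alpha(q)$ is $q^{(1-\alpha)/2}$ for $\alpha<1$, $\log(eq)$ for $\alpha=1$, and $1$ for $\alpha>1$. AWZ's Gini criterion is built from a mean and a grid of quantiles. Suppose every $Y(\pi)$ has a density on $[c,1]$, with $c>0$, that is uniformly bounded above and away from zero. After rescaling, Assumption 3.2 holds with $L$ independent of the grid. When $\alpha>1$, the bound is therefore uniform in the number of quantiles.

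## 6 Lower Bounds

A *design* consists of spaces $\mathcal X,\mathcal Y$, a criterion $(U,\mathcal L_1,\dots,\mathcal L_p,\mathcal B)$, and a class $\Pi_\infty$ of VC dimension at most $V$. Given a design, let $\mathcal P$ contain the distributions with $e^*\equiv1/2$ that satisfy Assumptions 3.1, 3.2 and 5.1 with constants $L,M,\alpha$. Define
$$\mathfrak M(N,V,p)=\sup_{\text{designs}}\ \inf_{\tilde\pi}\ \sup_{P\in\mathcal P}\mathbb E[W(\pi^*)-W(\tilde\pi)],$$
where the infimum is over learning rules with values in $\Pi_\infty$.

**Theorem 6.1.** Fix $\alpha>0$, $L\ge8$ and $M\ge M_0(\alpha)$, where $M_0(\alpha)$ is a suitable constant. There are $c,C>0$, depending only on $\alpha,L,M$, such that for all $N\ge3$, $1\le V\le N$ and $p\ge1$,
$$c\,r_N(V,p)\le\mathfrak M(N,V,p)\le C\,r_N(V,p).$$
In the designs giving the lower bound, $\pi^*$ is optimal among all measurable policies, and the bound also applies to rules that may output any such policy.

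The first term of $r_N$ is the known rate for linear welfare. The second is the worst-case cost of nonlinearity, and particular criteria can be easier. It shows that no margin exponent removes the $N^{-1/2}$ term of (1.2). If $\alpha<1$ and $p\ge V$, the second term dominates for $V$ up to order $N^{1/(3+\alpha)}$.

A sharper analysis of the AWZ procedure could not give Theorem 5.2.

**Proposition 6.1.** There are a criterion with $p=1$, a nested sieve and $c>0$ with the following property. Fix the number of cross-validation folds. For every sufficiently large $V=2^{\ell_0}\le N/2$, some distribution with $e^*\equiv1/2$ satisfies these statements.

(i) Assumptions 3.1 and 3.2 hold with an absolute $L$. Assumption 5.1 holds with $|\tau|\equiv1$, and hence for every $\alpha$. Moreover $\pi^*\in\Pi_{\ell_0}$, a class of VC dimension $V+1$.

(ii) The AWZ cross-validated rule, applied to the estimator of Section 4 with the true nuisance functions, has expected regret at least $c\sqrt{V/N}$.

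This estimator meets AWZ's high-level assumptions, by Theorem 5.1. For $V\asymp N^{2/5}$, their rule has regret at least of order $N^{-3/10}$. Theorem 5.2 with $\alpha=4$ bounds the regret of $\hat\pi$ by $C\sqrt{\log\log N/N}$.

## 7 Conclusion

Under nonlinear welfare, good policies can lie far apart, and empirical maximization can overfit near an inferior one. Partitioning by the intermediate parameters removes this obstacle. It gives an oracle inequality that contains the bound of AWZ and attains the minimax rate under a margin condition.

The guarantees are statistical. Like the AWZ procedure, ours requires nonconvex optimization, and we have not addressed its computational cost.

# Appendix

*Notation.* We write $P_n$ for the empirical measure of a fold. The constants $c,C$ may change from line to line. Suprema and selections are assumed measurable.

## A Some useful lemmas

We use three standard results.

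**(T1) Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For bounded $G\subset\mathbb R^n$ and $b$-Lipschitz maps $\phi_i$,
$$\mathbb E\sup_{g\in G}\sum_i\varepsilon_i\phi_i(g_i)\le b\,\mathbb E\sup_{g\in G}\sum_i\varepsilon_ig_i.$$
Since $gh=\{(g+h)^2-(g-h)^2\}/4$, the products of two classes bounded by $b$ have Rademacher average at most $2b$ times the sum of the two averages.

**(T2) Symmetrization and concentration.** Let $S=\sup_g|(P_n-P)g|$, where $|g|\le b$ and $Pg^2\le\sigma^2$. Then $\mathbb ES\le2\mathbb E\sup_g|n^{-1}\sum_i\varepsilon_ig(O_i)|$. Each of
$$S\le\mathbb ES+b\sqrt{2u/n},\qquad S\le2\mathbb ES+C(\sigma\sqrt{u/n}+bu/n)$$
holds with probability at least $1-e^{-u}$. These are the bounded differences inequality and the inequality of Bousquet (2002).

**(T3) Local maximal inequality.** Let $\mathcal G$ be a class of subsets of a set $E$, with VC dimension at most $V$, where $V\ge1$. Suppose $P(E)\le\bar s$ and $P(G)\le s\le\bar s$ for all $G\in\mathcal G$. Then
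$$\mathbb E\sup_{G\in\mathcal G}\Big|\frac1n\sum_i\varepsilon_i1_G(X_i)\Big|\le C\Big\{\sqrt{\frac{Vs\log(e\bar s/s)}n}+\frac{V\log(e\bar s/s)}n\Big\}.$$
This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), with envelope $1_E$ and variance bound $s\wedge P(E)$, combined with Theorem 2.6.4 of van der Vaart and Wellner (1996). Taking $s=\bar s=1$ and using $\mathcal R\le1$ gives $\mathcal R(\Pi_\ell)\le C\sqrt{V_\ell/n}$.

**Lemma A.1.** Let $\nu$ be a measure on $\mathbb R$ of mass at most $\bar s$, and let $0<s\le\bar s$ and $\delta>0$. The measures $H\le\nu$ of mass at most $s$ can be divided into at most $(7e\bar s/s)^{s/\delta}$ groups such that distribution functions in the same group differ by at most $2\delta$ everywhere.

*Proof.* If $s\le\delta$, one group suffices. Otherwise, cut $\mathbb R$ where the distribution function of $\nu$ first reaches each multiple of $\delta$. This gives $J\le3\bar s/\delta$ consecutive pieces. Each is a point or an open interval of $\nu$-mass at most $\delta$.

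For $i\le J$, record the integer part of $H(\text{first }i\text{ pieces})/\delta$. Equal records give distribution functions within $2\delta$. A record is a nondecreasing sequence in $\{0,\dots,q\}$, where $q=\lfloor s/\delta\rfloor\ge s/(2\delta)$. The number of records is at most
$$\binom{J+q}q\le\{e(1+J/q)\}^q\le(7e\bar s/s)^{s/\delta}.\qquad\square$$

**Lemma A.2.** Let Assumptions 3.2 and 5.1 hold. For $0<h\le1$, put $\rho=h^{1/(1+\alpha)}$ and
$$\mathcal A(h)=\{\pi\in\Pi_\ell:\|\theta(\pi)-\theta(\pi^*)\|\le5h\}.$$
With $C$ depending only on $L,M,\alpha$:

(a) the $d_\Delta$-diameter of $\mathcal A(h)$ is at most $C\rho^\alpha$;

(b) if $V_\ell\le n\rho^{2+\alpha}$, then $\mathcal R(\mathcal A(h))\le C\sqrt{V_\ell\rho^\alpha/n}$;

(c) at most $\exp\{C(p\wedge\rho^{-1})\}$ points of $\theta(\mathcal A(h))$ are pairwise more than $h/4$ apart.

*Proof.* Let $\pi\in\mathcal A(h)$ and $\beta=\beta^*(\pi^*)$. Since $\pi^*=1\{\tau>0\}$,
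$$\begin{aligned}\mathbb E[|\tau|1\{\pi\ne\pi^*\}]&=\mathbb E[f^*(Y(\pi^*),X)]-\mathbb E[f^*(Y(\pi),X)]\\&=W(\pi^*)-\Psi(\beta;\pi)-\eta^\top m(\beta;\pi)\ \le\ 5(1+L+ML)h.\end{aligned}$$
Define the shells $E_0=\{|\tau|\le\rho\}$ and $E_i=\{2^{i-1}\rho<|\tau|\le2^i\rho\}$ for $i\ge1$. As $|\tau|\le2(1+M)$, they are empty for $i>C\log(e/\rho)$. The margin condition and the last display give a constant $C_1$ such that
$$P(E_i)\le\bar s_i:=C_12^{i\alpha}\rho^\alpha,\qquad P(E_i\cap\{\pi\ne\pi^*\})\le s_i:=C_12^{-i}\rho^\alpha.$$
Summing $s_i$ proves (a).

For (b), use $\pi-\pi^*=(1-2\pi^*)1\{\pi\ne\pi^*\}$. By symmetry of the signs, we may replace $\pi$ by $1\{\pi\ne\pi^*\}$ in $\mathcal R$. Applying (T3) on each shell gives
$$\mathcal R(\mathcal A(h))\le C\sum_{i\le C\log(e/\rho)}\Big\{\sqrt{\frac{V_\ell s_i(1+i)}n}+\frac{V_\ell(1+i)}n\Big\}\le C\sqrt{\frac{V_\ell\rho^\alpha}n}+C\frac{V_\ell}n\log^2\frac e\rho.$$
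The hypothesis gives $V_\ell/n\le\rho\sqrt{V_\ell\rho^\alpha/n}$. Since $\rho\log^2(e/\rho)$ is bounded, (b) follows.

For (c), dividing a cube of side $10h$ into cubes of side $h/4$ gives the bound $40^{p+1}$. For the bound free of $p$, let $F_\pi$ be the distribution function of $Y(\pi)$. Each $\mathcal L_j'(\cdot-\beta_j)$ is monotone and bounded by $1$. Since $m(\beta^*(\pi');\pi')=0$,
$$\|\beta^*(\pi)-\beta^*(\pi')\|\le L\|m(\beta^*(\pi');\pi)-m(\beta^*(\pi');\pi')\|\le2L\|F_\pi-F_{\pi'}\|_\infty.\tag{A.1}$$
Write $F_\pi-F_{\pi^*}=\sum_i(H^+_{i,\pi}-H^-_{i,\pi})$, where
$$H^+_{i,\pi}(y)=P\big(X\in E_i,\ \pi(X)\ne\pi^*(X),\ Y(1-\pi^*)\le y\big)$$
and $H^-_{i,\pi}$ has $Y(\pi^*)$ in place of $Y(1-\pi^*)$. Each underlying measure has mass at most $s_i$. Dropping the event $\{\pi\ne\pi^*\}$ gives a dominating measure that is free of $\pi$ and has mass at most $\bar s_i$.

Apply Lemma A.1 to both measures on each shell, with $\delta_i=2^{-i/2}h/(128L)$. The logarithm of the number of joint groups is at most
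$$C\sum_i(1+i)s_i/\delta_i\le C\rho^\alpha/h=C/\rho.$$
Within a joint group, $\|F_\pi-F_{\pi'}\|_\infty\le4\sum_i\delta_i\le h/(8L)$. By (A.1), the parameters then differ by at most $h/4$. Splitting each group into $40$ parts according to $W$ proves (c). $\square$

## B Proof of Theorem 2.1

**Step 1: validation.** Condition on $I_0$ and $I_1$, which fixes the cells and leaders. The weights $e^{-\lambda(A)}$ of the cells of depth $j$ in $\Pi_\ell$ sum to $e^{-1-j}\ell^{-2}$. Hence $\sum_Ae^{-\lambda(A)}\le1$.

Let $A$ have parent $A'$. Write $d=d_\Delta(\pi_A,\pi_{A'})$ and $u=\lambda(A)+x$ with $x\ge0$. With probability at least $1-e^{-u}$, Chernoff's bound gives $\hat d_A\ge d-\sqrt{2du/n}$, and therefore $\sqrt d\le\hat d_A^{1/2}+\sqrt{2u/n}$. Combine this with Assumption 2.1(ii). With probability at least $1-2e^{-\lambda(A)-x}$,
$$\xi_A:=Z_{I_2}(\pi_A)-Z_{I_2}(\pi_{A'})-\{\operatorname{pen}(A)-\operatorname{pen}(A')\}\le K(\sqrt{x/n}+3x/n).$$
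For a cell of depth $0$, put $\xi_A=Z_{I_2}(\pi_A)-\operatorname{pen}(A)$. The same tail bound follows from Assumption 2.1(i), because a singleton has $\mathcal R=0$.

Integration gives $\mathbb E(\xi_A)_+\le8Ke^{-\lambda(A)}/\sqrt n$. So $\xi=\sum_A(\xi_A)_+$ has mean at most $8K/\sqrt n$. Summing along the ancestors of a cell shows that $Z_{I_2}(\pi_A)\le\operatorname{pen}(A)+\xi$ for all cells at once. By the definition of $\hat\pi$, every cell $A$ therefore satisfies
$$W(\hat\pi)\ge\hat W_{I_2}(\pi_A)-\operatorname{pen}(A)-\xi-B\ge W(\pi_A)-2\operatorname{pen}(A)-2\xi-2B.\tag{B.1}$$
Taking $A=\Pi_\ell$ proves (a).

**Step 2: the cells containing $\pi_\ell^*$.** Let $A_j$ be the cell of depth $j$ in $\Pi_\ell$ that contains $\pi^*_\ell$. Put $\mathcal E_j=\sup_{S_j}Z_{I_1}+B$. Let $J$ be the first $j<k$ with $\mathcal E_j>2^{-j}/8$, and let $J=k$ if there is none.

We claim that $A_j\subset S_j$ for $j\le J$, and that $A_j$ has at most $e^{D_j}$ children for $j<J$. We have $A_0=S_0$. Suppose $j<J$ and $A_j\subset S_j$.

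Any $\pi\in A_{j+1}$ has estimated distance at most $2^{-j}$ from $\pi_\ell^*$. Its true distance is thus at most $2^{-j}+2\mathcal E_j\le3\cdot2^{-j-1}$, so $A_{j+1}\subset S_{j+1}$.

The leaders of the children of $A_j$ lie in $S_j$ and have pairwise estimated distances above $2^{-j-1}$. Their true distances exceed $2^{-j-1}-2\mathcal E_j\ge2^{-j}/4$. This proves the claim.

For $j<J$, it follows that $\lambda(A_{j+1})\le\Lambda_j$ and $d_\Delta(\pi_{A_j},\pi_{A_{j+1}})\le\omega_j$. The index $J$ and the cells do not depend on $I_2$. Jensen's inequality gives
$$\mathbb E[\operatorname{pen}(A_J)]\le K\sqrt{\frac{1+2\log\ell}n}+K\sum_{j<k}\Big(\sqrt{\frac{\omega_j\Lambda_j}n}+\frac{3\Lambda_j}n\Big).\tag{B.2}$$

**Step 3: the loss within $A_J$.** The leader maximizes $\hat W_{I_1}$ over $A_J$, and $\pi^*_\ell\in A_J\subset S_J$. Hence $W(\pi^*_\ell)-W(\pi_{A_J})\le2\mathcal E_J$.

Assumption 2.1(i) implies, for every $x>0$,
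$$P\Big(\sup_{S_j}Z_{I_1}-K\mathcal R(S_j)>x\Big)\le\exp(1-nx^2/K^2).$$
In particular, $\mathbb E\mathcal E_k\le K\mathcal R(S_k)+C/\sqrt n+\mathbb EB$.

For $j<k$, put $G_j=(\sup_{S_j}Z_{I_1}-K\mathcal R(S_j)-2^{-j}/32)_+$. Since $n\ge4^k$, integrating the tail bound gives
$$\sum_{j<k}\mathbb EG_j\le\frac{eK}{\sqrt n}\sum_{j<k}\exp\Big(-\frac{4^{k-j}}{1024K^2}\Big)\le\frac C{\sqrt n}.$$
Admissibility gives $\mathcal E_j\le2^{-j}/16+G_j+B$ for $j<k$. If $J<k$, then $2^{-J}/16<\mathcal E_J/2$, so $\mathcal E_J\le2(G_J+B)$. In all cases,
$$\mathcal E_J\le\mathcal E_k+2\sum_{j<k}G_j+2B.$$
Apply (B.1) with $A=A_J$, take expectations and use (B.2). This proves (b). $\square$

## C Proofs for Section 5

**Proof of Theorem 5.1.** Condition on $I_0$.

*Step 1: the error bound.* By unconfoundedness,
$$P\Gamma_{f,\pi(X)}-\mathbb E[f(Y(\pi),X)]=\sum_{t}P\Big[1\{\pi=t\}\Big(1-\frac{e^*_t}{\hat e_t}\Big)(\hat\mu_{ft}-\mu_{ft})\Big].$$
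Its absolute value is at most $2\delta_e\delta_\mu/\kappa$. Put
$$\nu(\pi)=\sup_{f\in\mathcal F}|(P_n-P)\Gamma_{f,\pi(X)}|,\qquad s=\nu(\pi)+2\delta_e\delta_\mu/\kappa.$$
Then $\hat m_I$ and $\hat\Psi_I$ are within $s$ of their targets, uniformly over $\mathcal B$. Since $m(\beta^*(\pi);\pi)=0$, we get $\|m(\hat\beta_I(\pi);\pi)\|\le2s+1/n$. Assumption 3.2(ii) yields
$$\|\hat\beta_I(\pi)-\beta^*(\pi)\|\le L(2s+1/n),\qquad|\hat W_I(\pi)-W(\pi)|\le s+L^2(2s+1/n).$$
We may therefore take $Z_I=3L^2\nu$ with the stated $B$.

*Step 2: complexity of the scores.* A nondecreasing function $g$ with $|g|\le1$ equals $-1+\int_{-1}^11\{g>v\}\,dv$, and each set $\{g>v\}$ is a half-line. On any $k$ points, Doob's inequality gives $\mathbb E\sup_g|\sum_i\varepsilon_ig(y_i)|\le5\sqrt k$. The corresponding bound for $\mathcal F$ is thus $(L+5)\sqrt k$, whatever the value of $p$.

Fix $k$ observations $o_i$ and actions $t_i$. For independent $Y_i'\sim\hat Q_{t_i}(\cdot\mid x_i)$, we can write
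$$\Gamma_{ft_i}(o_i)=w_if(y_i,x_i)+(1-w_i)\mathbb E[f(Y_i',x_i)].$$
The weights do not depend on $f$, and $|w_i|,|1-w_i|\le1/\kappa$. Jensen's inequality and (T1), applied to $\pm\mathcal F$, give
$$\mathbb E\sup_f\Big|\sum_{i\le k}\varepsilon_i\Gamma_{ft_i}(o_i)\Big|\le\frac{2(L+5)}\kappa\sqrt k.\tag{C.1}$$
Also $|\Gamma_{ft}|\le3/\kappa$.

*Step 3: the two conditions.* Write $\Gamma_{f,\pi(X)}=\Gamma_{f0}+\pi(X)(\Gamma_{f1}-\Gamma_{f0})$. Apply the product bound in (T1) to $A$ and $\{\pm(\Gamma_{f1}-\Gamma_{f0})\}$. With symmetrization and (C.1), this gives $\mathbb E\sup_A\nu\le C\{\mathcal R(A)+n^{-1/2}\}$. The first tail bound in (T2) proves (i).

For (ii), note that
$$\nu(\pi)-\nu(\pi')\le\sup_f|(P_n-P)(\Gamma_{f,\pi(X)}-\Gamma_{f,\pi'(X)})|.$$
These functions vanish where $\pi=\pi'$, so their second moments are at most $Cd_\Delta(\pi,\pi')$. Symmetrize and apply (C.1) to the observations where the policies disagree. The expected supremum is at most $C\sqrt{d_\Delta(\pi,\pi')/n}$. The second tail bound in (T2) proves (ii). $\square$

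**Proof of Proposition 5.1.** We use a minimum-distance estimator in the style of Yatracos (1985). Consider the kernels $Q$ whose regressions $\mu_f^Q(x)=\int f(y,x)Q(dy\mid x)$ lie in $\mathcal H$ for all $f\in\mathcal F$. The true kernel is one of them. Among these, let $\hat Q_t$ minimize, to within $1/n$,
$$\sup_{f\in\mathcal F,\,g\in\mathcal H}\big|P_n[1\{T=t\}g\,(f-\mu_f^Q)]\big|.$$

Let $\zeta$ be the supremum of $|(P_n-P)[1\{T=t\}g(f-g')]|$ over $t$, $f\in\mathcal F$ and $g,g'\in\mathcal H$. The sup-norm entropy of $\mathcal H$ at scale $\epsilon$ is $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). As $d/s<2$, Dudley's bound makes its Rademacher average $O(n^{-1/2})$. By (T1), (T2) and Step 2 above, $\mathbb E\zeta\le C/\sqrt n$.

The true kernel has objective value at most $\zeta$. Hence
$$|P[e_t^*g(\mu_{ft}-\hat\mu_{ft})]|\le2\zeta+1/n\qquad\text{for all }f,g.$$
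Taking $g=(\mu_{ft}-\hat\mu_{ft})/2\in\mathcal H$ gives $\kappa\delta_\mu^2/2\le2\zeta+1/n$.

Likewise, let $\hat e$ minimize $\sup_{g\in\mathcal H}|P_n[g(T-e)]|$, to within $1/n$, over $e\in\mathcal H$ with values in $[\kappa,1-\kappa]$. The same argument gives $\mathbb E\delta_e^2\le C/\sqrt n$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Proof of Theorem 5.2.** Write $V=V_\ell$, $q=p\wedge V$ and $\rho_j=2^{-j/(1+\alpha)}$. For a constant $C_2\ge1$ chosen below, set
$$h=\max\Big\{\frac{a_\ell}2,\ \ C_2\Big(\frac Vn\Big)^{\frac{1+\alpha}{2+\alpha}},\ \ \sqrt{\frac{\log(e\ell)}n},\ \ 1\{V\le p\}V^{-(1+\alpha)}\Big\}.$$
If $h>1$, the second or third entry exceeds $1$, and the claim follows from $|W|\le1$. Otherwise choose $k\ge0$ with $h\le2^{-k}<2h$. For $j\le k$ we have $S_j\subset\mathcal A(2^{-j})$ and $C_2V\le n\rho_j^{2+\alpha}$.

*Step 1: within a cell.* For $j\le k$, Lemma A.2(b) gives
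$$\mathcal R(S_j)\le C\sqrt{V\rho_j^\alpha/n}\le CC_2^{-1/2}2^{-j}.$$
So $k$ is admissible when $C_2$ is large enough. Moreover,
$$\mathcal R(S_k)\le C\min\Big\{h,\sqrt{Vh^{\alpha/(1+\alpha)}/n}\Big\}.$$
If $h$ equals its second or third entry, use the first bound. If $h=a_\ell/2$, use the second. If $h=V^{-(1+\alpha)}$ with $V\le p$, the second bound is $C\sqrt{q^{1-\alpha}/n}\le C\Phi_\alpha(q)/\sqrt n$. Each case is covered by the claimed inequality.

*Step 2: between cells.* Lemma A.2 gives $\omega_j\le C\rho_j^\alpha$ and $D_j\le C(p\wedge\rho_j^{-1})$. If $V\le p$, the last entry of $h$ ensures $\rho_j^{-1}\le V$. Thus $1+D_j\le C(q\wedge\rho_j^{-1})$ for $j\le k$ in all cases.

Use subadditivity of the square root, exchange the order of summation, and sum the geometric series. This gives
$$\begin{aligned}\sum_{j<k}\sqrt{\omega_j\Lambda_j}&\le C\sqrt{\log(e\ell)}+C\sum_{i<k}\sqrt{\rho_i^\alpha(q\wedge\rho_i^{-1})}\\&\le C\sqrt{\log(e\ell)}+C\sum_{\rho_i\ge1/q}\rho_i^{(\alpha-1)/2}+C\sqrt q\sum_{\rho_i<1/q}\rho_i^{\alpha/2}\\&\le C\{\sqrt{\log(e\ell)}+\Phi_\alpha(q)\}.\end{aligned}$$

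Finally, $\Lambda_j\le C\{\log(e\ell)+\rho_j^{-1}\}$. Both $k$ and $\rho_k^{-1}$ are at most $2^k\le\sqrt{n/\log(e\ell)}$. Hence
$$\sum_{j<k}\frac{\Lambda_j}n\le C\,\frac{k\log(e\ell)+\rho_k^{-1}}n\le C\sqrt{\frac{\log(e\ell)}n}.$$
Theorems 2.1(b) and 5.1, with $n\ge N/5$, complete the proof. $\square$

## D Proofs for Section 6

**Proof of Theorem 6.1.** The upper bound is Theorem 5.2 with $\Pi_\ell=\Pi_\infty$ and $\hat e=1/2$. For the lower bound we apply Assouad's method to two designs. The first is the usual construction for linear welfare. The second gives the term $\Phi_\alpha$.

*Step 1: a family of distributions.* Take $k\ge1$ and, for $j\le k$, numbers $w_j>0$ and $0<\gamma_j\le1/2$ with
$$\sum_jw_j\le1/12,\qquad Nw_j\gamma_j^2\le1/4.$$
Let $X$ be uniform on $[0,1]$, and let $T$ be an independent fair coin. Choose disjoint intervals $\mathcal X_j$ of lengths $w_j$. Their complement $\mathcal X_0$ has mass $w_0\ge11/12$. Let $\Pi_\infty$ consist of the policies that vanish on $\mathcal X_0$ and are constant on each $\mathcal X_j$. Its VC dimension is $k$.

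In the outcome space $[0,1]$, place consecutive intervals $H_1,\dots,H_k\subset[0,1/2]$ of lengths $6w_j$. Divide each into left, middle and right thirds. On each right third, and also on $(1/2,1]$, let $r(y)$ equal $-1$ on the first half and $+1$ on the second. Let $r=0$ elsewhere.

For $\sigma\in\{-1,1\}^k$, define $P_\sigma$ as follows.

- On $\mathcal X_j$, $j\ge1$, the outcome $Y(0)$ is uniform on the left third of $H_j$. The outcome $Y(1)$ has density $(1+\sigma_j\gamma_jr)/(2w_j)$ on the right third.
- On $\mathcal X_0$, the outcome $Y(t)$ has density $1$ on $[0,1/2]$ and $1+(1-2t)r/2$ on $(1/2,1]$.

For any measurable $\pi$, the density of $Y(\pi)$ lies between $1/3$ and $3$. All intermediate parameters will be quantiles, with $\mathcal B=[0,1]^p$. The conditions on $\mathcal L'_j$ and $m$ in Assumption 3.2 therefore hold.

Put $z_j(\pi)=P(X\in\mathcal X_j,\pi(X)=1)$. Let $\pi_\sigma\in\Pi_\infty$ treat $\mathcal X_j$ exactly when $\sigma_j=1$. The effect of treatment on the mean of $r$ is $\sigma_j\gamma_j$ on $\mathcal X_j$ and $-1/2$ on $\mathcal X_0$. Both criteria below satisfy, for all measurable $\pi$,
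$$W(\pi)\le\tfrac12\mathbb E[r(Y(\pi))],\quad\text{with equality on }\Pi_\infty.\tag{D.1}$$
Consequently $\pi_\sigma$ is optimal among all measurable policies, and
$$W(\pi_\sigma)-W(\pi)\ge\tfrac12\sum_j\gamma_j\,|z_j(\pi)-w_j1\{\sigma_j=1\}|.$$

If $\sigma$ and $\sigma'$ differ only in coordinate $j$, then
$$\mathrm{KL}(P_\sigma^N,P_{\sigma'}^N)=\frac{Nw_j}2\gamma_j\log\frac{1+\gamma_j}{1-\gamma_j}\le\frac32Nw_j\gamma_j^2\le\frac38.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For any rule $\tilde\pi$, the expectations of $|z_j(\tilde\pi)-w_j1\{\sigma_j=1\}|$ under these two hypotheses thus sum to at least $w_j/2$. Averaging over $\sigma$ gives
$$\max_\sigma\mathbb E_\sigma[W(\pi_\sigma)-W(\tilde\pi)]\ge\tfrac18\sum_j\gamma_jw_j.\tag{D.2}$$

*Step 2: the first term.* Take $U=r(y)/2$, and let every intermediate parameter be the median. Set
$$k=V,\qquad\gamma_j=\gamma:=\tfrac12(V/N)^{1/(2+\alpha)},\qquad w_j=\gamma^\alpha/(12V).$$
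Assumption 3.2 and (D.1) are immediate. With $\eta=0$, we have $|\tau|=\gamma/2$ on a set of mass $\gamma^\alpha/12$ and $|\tau|=1/4$ elsewhere. So Assumption 5.1 holds for $M\ge4^\alpha$. The right side of (D.2) is $\gamma^{1+\alpha}/96$, which has the order of the first term of $r_N$.

*Step 3: the second design.* Put $q=p\wedge V$ and
$$k=q\wedge\lfloor N^{1/(1+\alpha)}\rfloor,\qquad w_j=c_\alpha j^{-(1+\alpha)},\qquad\gamma_j=\tfrac12\sqrt{j^{1+\alpha}/N},$$
where $c_\alpha\sum_{j\ge1}j^{-(1+\alpha)}=1/12$.

Let $y_j$ be the left endpoint of the middle third of $H_j$. On that third,
$$F_\pi(y)=w_0y+\sum_{1\le i\le j}w_i-z_j(\pi).$$
For $j\le k$, let $\beta_j^*(\pi)$ be the quantile at level $w_0y_j+\sum_{1\le i\le j}w_i$. Since $z_j/w_0\le2w_j$, it equals $y_j+z_j(\pi)/w_0$. Let the remaining parameters be medians.

For $j\le k$, define
$$\zeta_j(\beta)=w_0(\beta_j-y_j),\qquad b_j(\beta)=1\{\zeta_j(\beta)>w_j/2\},$$
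and put
$$\Delta(\beta)=\max_{j\le k}\min\{|\zeta_j(\beta)|,|\zeta_j(\beta)-w_j|\}.$$
Let $\chi$ equal $1$ on $[0,1/8]$, equal $0$ on $[1/4,\infty)$, and be linear in between. Let $\iota(y)$ indicate that $y$ lies in a right third. Thus $\iota(Y(t))=t$ on every $\mathcal X_j$ with $j\ge1$. The utility, which does not depend on $\sigma$, is
$$U(y,x,\beta)=\frac12\Big[r(y)-\sum_{j\le k}\frac{1\{x\in\mathcal X_j\}}j\,\chi\Big(\frac{\Delta(\beta)}{w_j}\Big)1\{\iota(y)\ne b_j(\beta)\}\Big].$$
It follows that
$$\Psi(\beta;\pi)=\frac12\Big[\mathbb E[r(Y(\pi))]-\sum_{j\le k}\frac1j\,\chi\Big(\frac{\Delta(\beta)}{w_j}\Big)|z_j(\pi)-w_jb_j(\beta)|\Big].$$
For $\pi\in\Pi_\infty$ we have $z_j(\pi)=w_jb_j(\beta^*(\pi))$. This proves (D.1).

*Step 4: checking the assumptions.* Clearly $|U|\le1$. Consider $n'$ points, of which $n_j$ have $x\in\mathcal X_j$. On these, the second part of $U$ depends on the point only through $\iota(y)$. The Rademacher sum in Assumption 3.2(i) is therefore at most
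$$\tfrac12\sqrt{n'}+\tfrac12\sum_jj^{-1}\sqrt{2n_j}\le2\sqrt{n'},$$
by the Cauchy–Schwarz inequality.

The function $\Delta$ is $1$-Lipschitz. The indicator $b_j$ jumps only where $\Delta\ge w_j/2$, and $\chi(\Delta/w_j)$ vanishes near such points. So each summand of $\Psi$ is Lipschitz in $\beta$. Along a segment of unit speed, the $j$th summand has derivative at most $(8/j)1\{4\Delta\le w_j\le8\Delta\}$ in absolute value, almost everywhere. The indices satisfying this condition lie within a factor $2$ of each other, so their reciprocals sum to at most $2$. Hence $\Psi(\cdot;\pi)$ is $8$-Lipschitz, and Assumption 3.2 holds.

At $\beta^*(\pi_\sigma)$ we have $\Delta=0$, and $U$ is locally constant in $\beta$. Take $\eta=0$. Then $\tau=\sigma_j(\gamma_j+1/j)/2$ on $\mathcal X_j$ and $\tau=-1/4$ on $\mathcal X_0$. So $\pi_\sigma=1\{\tau>0\}$. For $\rho<1/4$,
$$P(|\tau|\le\rho)\le\sum_{j\ge1/(2\rho)}c_\alpha j^{-(1+\alpha)}\le M_0(\alpha)\rho^\alpha.$$
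Taking $M_0(\alpha)\ge4^\alpha$ covers $\rho\ge1/4$. Thus Assumption 5.1 holds.

*Step 5: conclusion.* For the second design, (D.2) gives the lower bound $c_\alpha\Phi_\alpha(k)/(16\sqrt N)$. This suffices if $k=q$. Suppose $k<q$.

- If $\alpha>1$, then $\Phi_\alpha(q)\le C\le C\Phi_\alpha(k)$.
- If $\alpha=1$, then $k=\lfloor\sqrt N\rfloor$ and $q\le N$, so $\Phi_1(q)\le3\Phi_1(k)$.
- If $\alpha<1$, then $q^{3+\alpha}\ge N$. This is equivalent to $\sqrt{q^{1-\alpha}/N}\le(q/N)^{(1+\alpha)/(2+\alpha)}$, so Step 2 already gives the bound.

The larger of the bounds from the two designs is therefore at least $c\,r_N(V,p)$. $\square$

**Proof of Proposition 6.1.** Let $X$ be uniform on $[0,1]$, and let $T$ be an independent fair coin. Let $\Pi_\ell$ contain the policies that are constant on $[0,1/2]$ and on each of $2^\ell$ equal subintervals of $(1/2,1]$. Put $\Pi_\infty=\bigcup_\ell\Pi_\ell$. Call a policy *on* if it treats $[0,1/2]$, and *off* otherwise. Let $\pi^*$ be on and alternate over the $V$ subintervals of $\Pi_{\ell_0}$.

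Let $R\in\{-1,1\}$ be independent of $(X,T)$ with mean $-\delta$, where $0<\delta\le1/4$ is chosen below. Set
$$Y(t)=\tfrac t2\,1\{X\le1/2\}+0.001\,\big(1\{t\ne\pi^*(X)\}+1+R\big).$$
There are fixed functions $b\in\{0,1\}$ and $r\in\{-1,1\}$ with $b(Y(t))=1\{t\ne\pi^*(X)\}$ and $r(Y(t))=R$. Let $\beta^*(\pi)$ be the mean, let $\mathcal B=[0,1]$, and define
$$U(y,x,\beta)=-\psi(\beta)b(y)+\{1-\psi(\beta)\}r(y).$$
Here $\psi$ is smooth and nondecreasing, equal to $0$ on $[0,0.05]$ and to $1$ on $[0.15,1]$.

Assumption 3.2 holds with an absolute $L$. On policies have $\beta^*\ge1/4$ and welfare $-d_\Delta(\pi,\pi^*)$. Off policies have $\beta^*\le0.003$ and welfare $-\delta$. With $\eta=0$ we get $\tau=2\pi^*-1$. This proves (i).

Consider a training sample of size $n'\in[N/2,N]$. For every policy, the estimated mean is within $0.007$ of the sample average of $\frac12\pi(X)1\{X\le1/2\}$. Except with probability $e^{-n'/50}$, at least $40\%$ of the sample lies in $[0,1/2]$. On this event, and for $n'\ge100$, $\psi(\hat\beta(\pi))$ equals $1$ for all on policies and $0$ for all off policies. On policies then have $\hat W\le0$. Off policies have $\hat W(\pi)=-\delta+G(\pi)$, where
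$$G(\pi)=\frac2{n'}\sum_i1\{T_i=\pi(X_i)\}(R_i+\delta).$$

Let $G^*$ be the maximum of $G$ over the off policies of $\Pi_{\ell_0}$. The maximization separates over the $V$ subintervals $E$. The summands are centered, and $\max(x,y)=(x+y+|x-y|)/2$. Therefore
$$\mathbb EG^*=\frac1{n'}\sum_E\mathbb E\Big|\sum_{i:X_i\in E}(2T_i-1)(R_i+\delta)\Big|\ge c_1\sqrt{V/n'}$$
for an absolute $c_1\in(0,1/2]$. The last step uses Khintchine's inequality, the bound $|R_i+\delta|\ge3/4$, and the fact that each subinterval has a binomial count with mean $n'/(2V)\ge1/2$.

Set $\delta=(c_1/2)\sqrt{V/N}$. Changing one observation changes $G^*$ by at most $4/n'$. The bounded differences inequality gives $P(G^*\le\delta)\le e^{-cV}$.

For large $V$, with probability at least $1/2$, both events hold in every training sample of the cross-validation. Every empirical maximizer over a class with $\ell\ge\ell_0$ is then off and has regret $\delta$. Every policy in a class with $\ell<\ell_0$ has regret $\delta$ or $1/4$. The AWZ rule outputs one of these empirical maximizers. Its expected regret is therefore at least $\delta/2$, which proves (ii). $\square$

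## References

Ai, C., Wu, Z. and Zhang, Z. (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

Burgh, J. and Melo, E. (2026). Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

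Fan, Y., Qi, Y. and Xu, G. (2025). Policy learning with $\alpha$-expected welfare. Preprint.

Fang, Z., Chen, G. and Liu, Y. (2026). Distribution-first framework for learning risk-sensitive individualized treatment rules. arXiv:2611.16274.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Kitagawa, T. and Tetenov, A. (2021). Equality-minded treatment choice. *Journal of Business & Economic Statistics* 39.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics* 34.

Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.

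Mbakop, E. and Tabord-Meehan, M. (2021). Model selection for treatment choice: Penalized welfare maximization. *Econometrica* 89.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Terschuur, J. (2025). Locally robust policy learning: Inequality, inequality of opportunity and intergenerational mobility. Preprint.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

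Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. *Journal of the American Statistical Association* 113.

Yan, B., Koyejo, O., Zhong, K. and Ravikumar, P. (2018). Binary classification with karmic, threshold-quasi-concave metrics. arXiv:1806.00640.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
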